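# A Converse Theorem for Request-Free Plug-and-Play Control of Arbitrarily Large Fleets with Mixed Vehicle Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive controllers for robots with limited communication handle unannounced plug-ins by keeping a safe trajectory inside the region covered by their radios. Without obstacles this looks conservative, because every newcomer can cooperate. We show that it is necessary under the following conditions: the scheme is translation invariant, it avoids collisions at all times for fleets of every size, and it admits small non-rotating polytopic vehicles, with short-range radios, parked arbitrarily close together in $\mathbb R^3$. For general position-invariant nonlinear dynamics, every accepted cluster must then have a collision-free trajectory inside its own communication region, up to enclosed voids and one drift common to all clusters. Without voids, the condition is also sufficient. The proof arranges parked vehicles, however agile, so that they act as a rigid obstacle of prescribed shape. For double integrators and symmetric controllers that leave parked fleets at rest, the cruise speed allowed by the scheme of Saccani, Fagiano, Zeilinger and Carron can be raised by an asymptotic factor $\sqrt2$ and no more. For planar discs with equal radios and radii within a factor of three, the asymptotic gain is at most $2$.

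## I. Introduction

A robot with a short-range radio does not know whom it will meet next. Saccani, Fagiano, Zeilinger and Carron [1] address this with multi-trajectory model predictive control (MPC). Each connected cluster plans a tracking trajectory and a safe trajectory, which share their first input. The safe trajectory stops every vehicle inside its current communication set, so plug-and-play (PnP) operations need no request.

The idea comes from navigation in unknown environments [2], where unexplored space may contain a wall. In [1] there are no walls. Whatever lies beyond radio range is a vehicle that can be asked to move, and its whole cluster learns of the encounter at once. Two agents approaching head-on need only sidestep. One may therefore hope to drop the safe trajectory. We show that this is impossible for the range of fleets that the model of [1] allows.

*Related work.* Bodmer et al. [3] decouple the optimization of [1] and replace its uniform bound on the safe steps by non-increasing envelopes. Studt and Schildbach [4] use state-dependent safe sets with a tail-containment constraint. Vielmetti et al. [5] confine committed trajectories to about a third of the link distance. All of these give sufficient conditions, and we know of no converse. Among static obstacles, the need for an escape manoeuvre is classical [6], but the argument uses the fact that obstacles cannot move.

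Our constructions draw on discrete geometry. The layer of cubes in Section IV-A is due to Kanel-Belov [7]. It holds each cube when the others are fixed, but whole rows can slide, so we add keys. Snoeyink and Stolfi [8] built convex bodies that two hands cannot separate. Here every body moves under its own power, and a dilation separates any finite family of convex bodies, so we must show that separation is slow. The curved chains of Section IV-C follow the idea of the sparse stable packings of Böröczky [9] and of Dennis and Corwin [10]. Combining a positive equilibrium stress with infinitesimal rigidity is a standard method for periodic packings [11].

*Contributions.* The first contribution characterizes what a request-free scheme can accept (Proposition 1). It applies to translation-invariant schemes that serve fleets of every size, including closely parked, non-rotating polytopes with small radios. Up to voids and a common drift, a safe trajectory is necessary. The second contribution bounds the speed of double integrators under symmetric controllers with arbitrary memory (Proposition 2). The bound is asymptotically sharp for polytopes, and a version holds for planar discs of comparable sizes.

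## II. Problem Description

We recall the model of [1] and then define a safety requirement that does not refer to MPC.

### A. System setup

The sampling period is the unit of time. Agent $i$ obeys
$$x_i(k+\tau)=F_i(\tau,x_i(k),u_i(k)),\qquad \tau\in[0,1],$$
where $F_i$ is continuous and $F_i(0,x,u)=x$. The constraints are $x_i(k)\in\mathcal X_i$ and $u_i(k)\in\mathcal U_i$, with $\mathcal X_i$ closed and $\mathcal U_i$ compact. A *trajectory* is a solution on $[0,\infty)$ that satisfies them.

The agent has position $p_i$ and body $\mathcal Q_i(x_i)=p_i+R_i(x_i)\mathcal T_i$. The rotation $R_i$ is continuous, and $\mathcal T_i$ is compact and convex with the origin in its interior.

**Assumption 1 (Position invariance).** Translating the initial position translates the trajectories and the body, and does not affect the constraints.

### B. Communication and collisions

The communication set of agent $i$ is $p_i+\mathcal D_i$. It is compact and convex and contains the body. Two agents are linked at a sampling instant if their sets intersect. The connected components are the *clusters*. For a finite group $X$ of agents with given states, $\mathcal C(X)$ is the union of their communication sets.

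A *collision* is an overlap of the interiors of two bodies at any real time. In [1] this constraint is imposed only at sampling instants. We also exclude passing through one another between samples.

**Assumption 2 (Parked agents).** The fleet may include any number of non-rotating agents from a class with common dynamics, common constraints and a rest equilibrium. An agent of this class at rest is called *parked*. One of the following holds.

- **(P)** The space is $\mathbb R^3$. For some fixed $\delta>0$, every convex polytope of diameter at most $\delta$ is an available body. Its communication set is the ball about its position with radius equal to the body's diameter.
- **(D)** The space is $\mathbb R^2$. Every disc with radius in $[\sigma/2,3\sigma/2]$ is an available body. Its communication set is the concentric disc of a fixed radius $r_0\ge3\sigma/2$.

Parked agents may be far more agile than the others. Let $\mathcal W$ be the set of displacements $t\mapsto p(t)-p(0)$ along their trajectories from rest. We call its elements *drifts*.

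The trajectories from a given state are a continuous image of a compact set of input sequences. They therefore form a compact set under locally uniform convergence. In particular, $\mathcal W$ is compact, and hence bounded and equicontinuous on bounded intervals.

### C. Problem formulation

A *claim* is a pair $(X,\Omega)$, where $X$ is a finite group with given states and $\Omega$ is a compact region believed to be free of other agents.

**Definition 1 (Soundness).** A set $\mathcal A$ of claims is *sound* if every system made up as follows has a collision-free trajectory:

- finitely many translates of claims in $\mathcal A$, repetitions allowed, with pairwise disjoint regions;
- finitely many parked agents with pairwise disjoint bodies, whose communication sets miss those regions.

This is a weak requirement, since a central planner may choose the trajectory. It arises in two ways.

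First, suppose a scheme decides feasibility cluster by cluster, invariantly under translations. Suppose it accepts parked clusters with disjoint bodies, and is safe whenever all clusters are initially feasible. Then its feasible clusters give a sound set of claims $(X,\mathcal C(X))$. The safety constraints of [1], imposed between samples as well, are of this kind.

Second, soundness arises for controllers that need only be safe when started from rest.

**Definition 2 (Safe local controller).** A deterministic controller is a *safe local controller* if:

1. the inputs and memory updates of a cluster depend only on its members' types, states, references, memories and the order of their labels;
2. it commutes with translations;
3. all agents stay at rest when all start at rest at their references;
4. it produces a collision-free trajectory from every finite rest configuration with disjoint bodies, for all references.

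Fix $k\ge1$. Let $\mathcal A_k$ contain, for every closed-loop run from rest, the claim
$$\Big(X(k),\ \bigcup_{j<k}\mathcal C(X(j))\Big).$$
This set is sound. Indeed, start the translated runs together, with the parked agents at their references. No link between the different parts occurs before time $k$, so each part reaches the state it would reach alone. The closed loop then supplies a collision-free continuation.

**Problem 1.** Determine the sound sets of claims, and the speeds that safe local controllers can attain.

## III. Locked Formations

A small parked formation can open a passage for one intruder. Our plan is to repeat the intruder many times along a large periodic formation. Room can be gained only at the boundary, and a typical intruder receives a vanishing share of it.

A *periodic packing* is a family of convex bodies with disjoint interiors that is invariant under a lattice $\Gamma=\mathbb Z\gamma_1+\mathbb Z\gamma_2$ and has finitely many orbits. A *motion* assigns a displacement $\xi_P\in\mathcal W$ to each body $P$, so that the bodies $P+\xi_P(t)$ never collide.

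**Definition 3.** A periodic packing is *locked* if every random motion with a $\Gamma$-invariant law almost surely gives all bodies the same displacement.

Fix a group $X$ and one body from each orbit. For $M\ge2$, shrink each of these bodies about an interior point by the factor $1-1/M$, and regard it as a parked agent. Let $X_M$ consist of the translates of $X$ and of these agents by $i\gamma_1+j\gamma_2$, $1\le i,j\le M$. This system is finite, and its parked bodies are disjoint.

**Lemma 1.** Suppose the packing is locked and $X_M$ has a collision-free trajectory for all large $M$. Then there are $w\in\mathcal W$ and a collision-free trajectory of $X$ that collides with none of the moving bodies $P+w(t)$.

All proofs are completed in the Appendix.

## IV. Construction and Theoretical Analysis

We build a locked wall, attach to it bodies that reach prescribed points, and give a planar counterpart. We then state the main result.

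### A. A wall without a frame

A polytope $A$ *leans on* a convex body $B$ with normal $n$ if some point of $B$ lies in the relative interior of a facet of $A$ with outward normal $n$. It is *clamped* by four bodies if it leans on them with normals that span $\mathbb R^3$ and sum to zero.

Write $\Sigma q=q_1+q_2+q_3$. Let $L$ be the lattice in the plane $\Sigma q=0$ generated by
$$e_1=(4,-2,-2),\quad e_2=(-2,4,-2),\quad e_3=(-2,-2,4).$$
It consists of the points of this plane whose coordinates are even and mutually congruent modulo $6$. Hence the cubes $\lambda+[-2,2]^3$, $\lambda\in L$, have disjoint interiors.

Define the truncated cube $H=[-2,2]^3\cap\{\Sigma q\le-1\}$. For $\alpha,\beta\ge0$, define the *key*
$$K_{\alpha,\beta}=\{q:\ 1\le q_1\le2,\ \ \Sigma q\ge-1,\ \ n'\cdot q\le\alpha,\ \ n''\cdot q\le\beta\},$$
where $n'=(0,1+\beta/2,-\alpha/2)$ and $n''=(0,-\beta/2,1+\alpha/2)$.

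Its projection on $(q_2,q_3)$ is a triangle with apex $(\alpha,\beta)$ and base on the segment from $(0,-3)$ to $(-3,0)$. So the key lies in $[1,2]\times[-3,\infty)^2$, within distance $3$ of its *axis* from $(2,-1,-1)$ to its *tip* $(2,\alpha,\beta)$. Substitution shows that it is clamped as follows.

| Leans on | Normal | Contact point |
|---|---|---|
| cube at $e_1$ | $(1,0,0)$ | $(2,-1,-1)$ |
| cube at $-e_3$ | $n'$ | $(3/2,0,-2)$ |
| cube at $-e_2$ | $n''$ | $(3/2,-2,0)$ |
| $H$ | $(-1,-1,-1)$ | $(3/2,-5/4,-5/4)$ |

In each row, the facet plane separates the two bodies.

Let $K=K_{0,0}$, and let $K'$ be its image under the exchange of $q_1$ and $q_2$. Put $\chi(ie_2+je_3)=i+j \bmod 13$. The *wall* has the following bodies at site $\lambda$, translated by $\lambda$:

- $H$ and $K$, if $\chi(\lambda)\in\{0,3\}$;
- $H$ and $K'$, if $\chi(\lambda)=6$;
- a full cube otherwise.

Sites with $\chi(\lambda)=9$ are *sockets*. At a socket, the cube may be replaced by $H$ and a long key $K_{\alpha,\beta}$.

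Neighbouring sites differ in $\chi$ by $\pm1$ or $\pm2$, so the neighbours of a site with a key carry full cubes. Apart from long keys, the bodies of site $\lambda$ lie in $\lambda+[-3,2]^3$. This box meets the interior of $[1,2]\times[-3,\infty)^2$ only if $\lambda_1\in\{0,2,4\}$ and $\lambda_2,\lambda_3>-5$, that is, only for $\lambda\in\{0,e_1,-e_2,-e_3\}$. The table covers these four sites, and $K'$ is symmetric. Thus no bodies overlap, provided that the long keys avoid one another.

We call full and truncated cubes *blocks*. The block at $\lambda$ leans on the block at $\lambda+e_1$ with normal $(1,0,0)$, at the point $\lambda+(2,-7/4,-7/4)$. Permuting coordinates gives the same for $e_2$ and $e_3$.

### B. Trees of needles

For compact $\Omega\subset\mathbb R^3$, let $\widehat\Omega$ be the union of $\Omega$ with the bounded components of its complement, which we call its *voids*. A convex set has no voids.

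**Lemma 2.** Let $\Omega\subset\mathbb R^3$ be compact, $Z\subset\mathbb R^3\setminus\widehat\Omega$ finite, and $\delta>0$. There is a locked packing of polytopes of diameter at most $\delta$ that covers $Z$ and has the following property. The sets $\Omega+\gamma$, $\gamma\in\Gamma$, are pairwise disjoint, and each polytope is farther than its own diameter from all of them.

Each point of $Z$ is covered by a thin needle. This needle is clamped by the tips of four thinner needles, each of those by four more, and so on. The resulting tree runs around $\Omega$ to a finely scaled wall, and its leaves are long keys.

### C. Round vehicles in the plane

A *junction* consists of four discs of radius $5/4$ centred at $(\pm5/4,\pm5/4)$, and a central disc of radius $5(\sqrt2-1)/4$ touching them. Junctions sit on a square grid and are joined by congruent *beams*.

A horizontal beam has an upper chain of touching discs with centres $A_j=(x_j,y_j)$, $0\le j\le n$, and a mirror chain $A_j'=(x_j,-y_j)$. The end discs belong to the junctions, so $y_0=y_n=5/4$. The other chain discs have radius $1$. For $0\le j<n$, a middle disc centred at $C_j=(c_j,0)$ touches the discs at $A_j,A_{j+1},A_j',A_{j+1}'$.

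When all $y_j=5/4$, the two outermost middle discs have radius $9/16$, and their horizontal distances to the adjacent columns of centres are $21/16$ and $15/16$. The other middle discs have radius $\sqrt{41}/4-1$. All pairs not required to touch are strictly separated. Bending the chains slightly gives the following.

**Lemma 3.** There are locked packings of discs with radii in $(1/2,3/2)$, periodic on arbitrarily large square grids, with all centres at distance less than $2$ from the grid lines. In each grid square, the discs cover a closed curve surrounding all points at distance at least $2$ from the sides.

### D. Theoretical analysis

**Proposition 1.** Let Assumptions 1 and 2(P) hold.

(i) If $\mathcal A$ is sound, there is a single drift $w\in\mathcal W$ such that every $(X,\Omega)\in\mathcal A$ has a collision-free trajectory satisfying
$$\mathcal Q_i(x_i(t))\subseteq\widehat\Omega+w(t)\qquad\text{for all } i\in X,\ t\ge0. \tag{1}$$

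(ii) Conversely, if this holds with $\Omega$ in place of $\widehat\Omega$, then $\mathcal A$ is sound.

For a lone ball-shaped agent and $w=0$, condition (1) keeps the position in the communication set tightened by the body. This is the safe set of [1] before its polytopic approximation.

Applied to $\mathcal A_k$, the proposition also explains the shared first input. Every input that a safe local controller applies must lead to a state with a safe trajectory in the region already observed, up to voids and drift.

**Remark 1.** Part (ii) shows that the drift cannot be removed in general. Corollary 1 below gives a condition that forces it to vanish. If the parked polytopes carry radios of a fixed radius $r_0\ge\delta$, part (i) applies after enlarging each region by a ball of radius $r_0$.

## V. Example: Double Integrators

Consider a ball of radius $\sigma$, with a communication ball of radius $r>\sigma$ and dynamics
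$$p(k+\tau)=p(k)+\tau v(k),\qquad v(k+\tau)=v(k)+\tau u(k),\qquad \|u\|\le a. \tag{2}$$
Its braking distance from speed $s\ge0$ is $b(s)=\sum_{j\ge0}\max\{s-ja,0\}$. Comparison with an integral gives
$$s^2/(2a)\le b(s)\le s+s^2/(2a).$$

**Corollary 1.** Under Assumptions 1 and 2(P), let $\mathcal A$ be sound. Suppose that, for every $r>\sigma$, it contains $(X,\mathcal C(X))$ for each lone agent (2) with $b(\|v\|)\le r-\sigma$. Then (1) holds with $w=0$ for every claim in $\mathcal A$, whatever the dynamics of its agents.

Consider the rule that accepts a cluster when it has a collision-free trajectory inside its communication region. When such agents are available, no further cluster without voids can be soundly added to this rule.

Call a controller *symmetric* if the reflection $q\mapsto-q$ maps every run of a lone agent (2) from rest to another such run.

**Proposition 2.** Under Assumptions 1 and 2, every symmetric safe local controller moves a lone agent (2), started from rest, so that
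$$\|p(k)-p(0)\|\le k\sqrt{2a\rho}\qquad\text{for all }k,$$
where $\rho=r-\sigma$ in case (P) and $\rho=r+r_0+2\sigma$ in case (D).

With horizon $N$, the scheme of [1] limits each safe step to $(r-\sigma)/N$ and requires a stop within $N$ steps. Hence
$$\|v\|\le\min\{(r-\sigma)/N,\ Na\}\le\sqrt{a(r-\sigma)}.$$
With $N\approx\sqrt{(r-\sigma)/a}$ and a fine polytope, its safety constraints allow cruising at asymptotically this speed. As $r\to\infty$ with $a$ and $\sigma$ fixed, the possible gain over [1] is therefore at most $\sqrt2$ in case (P). It is at most $2$ in case (D) with $r_0=r$.

The factor $\sqrt2$ is attained. For large $r$, put $s=\sqrt{2a(r-\sigma)}-2a$, so that $s+b(s)\le r-\sigma$. Let agents (2) drive straight with cruise speed $s$ until their first link, and then brake and stay at rest. Let all other agents stay at rest.

Agents linked at time $0$ never move, and unlinked agents cannot collide within one step. Two agents first linked at time $k\ge1$ remain forever in their disjoint communication sets of time $k-1$. So this controller is safe. It serves only to show sharpness. The envelopes of [3] allow the same speed within MPC when their coefficients follow the braking profile.

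## VI. Conclusion

For translation-invariant schemes serving arbitrary fleets of polytopic vehicles, cooperation does not remove the need for a safe trajectory. Parked vehicles can imitate the unknown obstacles for which multi-trajectory MPC was first designed. The speed limit persists, up to a constant, for planar discs of mixed sizes.

The proofs use arbitrarily many vehicles and arbitrarily small gaps, and they give no estimate of either. They do not cover identical balls, fleets of bounded size, or a required clearance between parked vehicles. Within the present model, a substantially faster scheme must exploit a restriction of this kind or give up another of our hypotheses.

## Appendix

### Proof of Lemma 1

We use the standard Krylov–Bogolyubov averaging argument. For each cell $(i,j)$, record the trajectory of its copy of $X$, translated back, and the displacements of its parked agents. The record lies in a fixed compact metric space $E$. Extend the records arbitrarily to $\mathbb Z^2$, and recentre them at a uniformly random cell of $\{1,\dots,M\}^2$.

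This gives probability measures on the compact space $E^{\mathbb Z^2}$, and a subsequence converges weakly. A unit shift changes the $M$-th measure by $O(1/M)$ in total variation, so the limit is shift invariant.

Fix a finite window of cells and a factor $\kappa<1$. Consider the event that no collision ever occurs in the window when the bodies of the packing are shrunk by $\kappa$. This event is closed and its probability tends to one, so it holds almost surely in the limit.

Letting the window grow and $\kappa\uparrow1$ shows that the limit is almost surely collision-free for the full-sized packing. Since the packing is locked, its bodies almost surely share one displacement $w$. Cell $(0,0)$ of such an outcome gives the required trajectory. ∎

### A test for locking

A periodic packing is locked if the following holds for some $\eta>0$.

**(T)** Let $(\xi_P)$ be a bounded random family of vectors with $\Gamma$-invariant law. If all differences $\xi_P-\xi_{P'}$ have norm at most $\eta$ and the bodies $P+\xi_P$ do not overlap, then almost surely all $\xi_P$ are equal.

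To see this, fix $T$. By equicontinuity there is $\tau>0$ such that each drift varies by at most $\eta/2$ on subintervals of $[0,T]$ of length $\tau$. If the displacements agree at the start of such an interval, (T) and continuity show that they agree throughout it. They agree at time $0$, so induction applies.

### Proof of Lemma 2

*Skeleton.* Translate $\Omega\cup Z$ high above the plane $\Sigma q=0$. Join each point of $Z$ to this plane by a polygonal path that avoids $\Omega$, stays above the plane until its endpoint, and ends in direction $-(0,1,1)$.

Choose $\varepsilon\le\delta$ so that the paths and the plane are farther than $3\varepsilon$ from $\Omega$. After subdivision and a small perturbation, each path has steps $g_0,\dots,g_n$ shorter than $\varepsilon/2$. Consecutive steps are non-parallel, and the last direction is unchanged.

Along each path we build a tree of segments. Each edge runs from its *tip* to its *heel*, and four children start at the heel of every non-leaf edge. We require the children's vectors $c_1,\dots,c_4$ to satisfy
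$$m_1\cdot c_1>0,\quad m_2\cdot c_2>0,\quad m_1\cdot c_3<0,\quad m_2\cdot c_4<0 \tag{3}$$
for some basis $m_1,m_2$ of the plane orthogonal to the parent. This condition is open. It holds if $c_1=c_2$ and $c_3=c_4$ have opposite nonzero projections on that plane.

The root edge starts at the point of $Z$ and has vector $g_0$. For $l=1,\dots,n$, add two generations:

- first, children with vectors $\pm\zeta g_l$, each taken twice;
- then, children with vectors $g_l\pm\zeta g_l^\perp$, each taken twice.

Here $g_l^\perp$ is a unit vector orthogonal to $g_l$, and $g_n^\perp$ is parallel to $(0,1,-1)$. For small $\zeta>0$, condition (3) holds everywhere and the tree stays close to the path.

Perturb the inner nodes generically. Then non-leaf edges meet only at common nodes, and each inner node has a first coordinate different from those of the other inner nodes and the roots.

Keep the four leaves at a node in the plane $q_1=\text{const}$ through it. This plane meets the non-leaf edges in finitely many points. Turn the leaves slightly within it, so that they meet each other and the remaining edges only at their node. End them on $\Sigma q=0$. All non-leaf edges lie strictly above that plane.

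*Needles.* Work from the roots outward. Each body will have as its axis a small translate of its edge. For a non-leaf axis with heel $o$ and tip $o+d$, take $m_1,m_2$ from (3) and set
$$n_{1,3}=\pm m_1+\theta^2d,\qquad n_{2,4}=\pm m_2-\theta^2d.$$
These vectors span $\mathbb R^3$ and sum to zero. The needle is
$$\{q:\ n_l\cdot(q-o)\le\theta\ \ (l=1,\dots,4),\quad -\theta\le d\cdot(q-o)\le\|d\|^2\}.$$
For small $\theta>0$, it contains its axis and lies within $O(\theta)$ of it. Moreover, $n_l\cdot c_l>0$, and the facet with normal $n_l$ has relative interior points within $O(\theta)$ of $o$.

Translate the $l$-th child edge so that its tip is such a point. The four child lines can be made disjoint, because each line already chosen excludes at most a line of positions in the next facet. When a child is thickened, intersect it with the closed half-space outside its parent's facet. It keeps its tip and, if thin enough, its facets near the heel.

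Choose the successive values of $\theta$ small enough that siblings are disjoint, and so are bodies whose edges have no common node. A parent and its child are separated by a facet plane. Every needle is then clamped by its children, once the leaves are in place.

*Leaves.* Scale the wall by $h>0$. The points $h(\lambda+(2,-1,-1))$, with $\lambda$ a socket, are $O(h)$-dense in the plane $\Sigma q=0$. Shift each leaf line by $O(h)$ so that it passes through one of them.

The direction of the line has first coordinate zero and is close to $(0,1,1)$. For small $h$, it therefore meets the relative interior of its parent's facet at a point $h(\lambda+(2,\alpha,\beta))$ with $\alpha,\beta>0$. Use the long key $h(\lambda+K_{\alpha,\beta})$ as the leaf, cut by the half-space outside that facet.

This key lies within $3h$ of its axis. For small $h$, the sockets are distinct, the four wall contacts survive the cut, and no bodies overlap. All bodies have diameter at most $\varepsilon$ and are farther than $\varepsilon$ from $\Omega$. The root needles cover $Z$.

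Repeat the trees with the lattice $\Gamma=13JhL$. Take the integer $J$ so large that the translates of a ball containing $\Omega$ and the trees are more than $\varepsilon$ apart.

*Locking.* We verify (T). There are finitely many orbits of contacts. So for small $\eta$, whenever $A$ leans on $B$ with normal $n$ in one of the contacts above,
$$n\cdot(\xi_B-\xi_A)\ge0. \tag{4}$$
Otherwise the contact point of $B$ would enter the interior of $A$.

Let $\xi^l(\lambda)$ be coordinate $l$ of the displacement of the block at site $\lambda$. By (4), $\xi^l(\lambda+e_l)\ge\xi^l(\lambda)$. The increment over $13J$ steps has mean zero by invariance. Hence $\xi^l$ is almost surely constant along $e_l$, and we may write
$$\xi^2(ie_2+je_3)=Y_j,\qquad \xi^3(ie_2+je_3)=Y_i'.$$

Adding the four inequalities (4) for a key $K$ eliminates the key's displacement and gives
$$(Y_{j-1}-Y_j)+(Y'_{i-1}-Y'_i)\ge0\qquad\text{if } i+j\equiv0,3\pmod{13}. \tag{5}$$
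In the sum of (5) over $1\le i,j\le13J$, each $i$ and each $j$ occurs $2J$ times. The sum telescopes and has mean zero, so (5) almost surely holds with equality.

Thus $Y_{j-1}-Y_j$ is unchanged when $j$ increases by $3$ or by $13$. It is therefore constant, and it is zero by boundedness. Equality in (5) then makes $Y'$ constant as well. So $\xi^2$ and $\xi^3$ are constant.

A key $K'$ now gives $\xi^1(\lambda-e_3)\ge\xi^1(\lambda)$ whenever $\chi(\lambda)=6$. Every row in direction $e_1$ contains such a site, so the inequality holds for all $\lambda$. Invariance again forces equality.

All blocks thus have the same displacement. By (4), a body clamped by four equally displaced bodies has their displacement too. This applies to the keys, and then to the needles from the leaves to the roots. ∎

### Proof of Lemma 3

*Equilibrium.* We seek positive weights $\omega$ on the contacts such that, at each centre, the weighted vectors to the touching centres sum to zero. In a horizontal beam, give a contact of horizontal extent $\Delta x$ the weight $1/|\Delta x|$ if it lies along a chain, and $\varepsilon/|\Delta x|$ if it involves a middle disc.

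The middle discs are then balanced, and the inner chain discs are balanced horizontally. Vertical balance at $A_j$, $0<j<n$, reads
$$\frac{y_{j+1}-y_j}{x_{j+1}-x_j}-\frac{y_j-y_{j-1}}{x_j-x_{j-1}}=\varepsilon y_j\Big(\frac1{c_j-x_j}+\frac1{x_j-c_{j-1}}\Big).$$

Near the straight beam, tangency determines the $x_j$, the $c_j$ and the middle radii smoothly from the $y_j$. At $\varepsilon=0$ the straight beam solves these equations. The Jacobian in $y$ is then a weighted Dirichlet Laplacian on a path, which is invertible. The implicit function theorem gives a solution for small $\varepsilon>0$. By uniqueness, it is symmetric about the middle of the beam. Use it for all beams and adjust the grid spacing.

Give the contacts of the central disc the weight $\varepsilon$. The two beams and the central disc contribute $(1+O(\varepsilon))(1,1)$ at the junction disc $(5/4,5/4)$. A common weight $2/5+O(\varepsilon)$ on the sides of the junction balances this, and by symmetry the other three discs.

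For small $\varepsilon$, no overlaps appear and the stated bounds hold. The required curve is the polygon of chain centres around each square. The grid spacing grows with $n$.

*Rigidity.* Regard contacts as bars. A junction is triangulated, hence infinitesimally rigid. Given $A_j,A_j'$, the centres $C_j$, $A_{j+1}$ and $A_{j+1}'$ are attached in turn, each by two non-parallel bars. So the framework $G$ formed by a junction, its right and upper beams, and the junctions at their far ends is infinitesimally rigid.

Let $\xi$ be as in (T). For a contact $e$ with vector $d_e$, let $\Delta_e$ be the relative displacement and put $s_e=d_e\cdot\Delta_e$. Summing over one contact from each orbit, set
$$D=\mathbb E\sum\omega_e\|\Delta_e\|^2,\qquad S=\mathbb E\sum\omega_es_e^2.$$
We claim a Korn-type inequality $D\le CS$, with $C$ depending only on the packing.

Let $U=(U^1,U^2)$ be the displacement of the central discs, and let $\partial_1,\partial_2$ be forward differences on the grid. The quantities $\partial_1U^1$, $\partial_2U^2$ and $\partial_1U^2+\partial_2U^1$ vanish on infinitesimal rigid motions. They are therefore linear combinations of the $s_e$, $e\in G$. Likewise, each $\Delta_e$ in $G$ is a linear function of these $s_e$ and of $\partial_1U^2$.

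The shifts are commuting unitary operators on $L^2$. Moving the differences across the inner product gives
$$|\mathbb E[\partial_1U^2\,\partial_2U^1]|\le\|\partial_1U^1\|_{L^2}\|\partial_2U^2\|_{L^2}.$$
Expanding $\|\partial_1U^2+\partial_2U^1\|_{L^2}^2$ now yields $\|\partial_1U^2\|_{L^2}^2=O(S)$, which proves the claim.

Non-overlap gives $2s_e+\|\Delta_e\|^2\ge0$, and hence $|s_e|\le s_e+\|\Delta_e\|^2$. Equilibrium and invariance give $\mathbb E\sum\omega_es_e=0$. Thus $\mathbb E\sum\omega_e|s_e|\le D$.

Since $|s_e|\le3\eta$, we obtain $D\le CS\le3C\eta D$. For $\eta<1/(3C)$ this forces $D=0$. The contact graph is connected, so (T) holds. ∎

### Proof of Proposition 1

(i) Take a claim $c=(X,\Omega)$ and a finite set $Z$ outside $\widehat\Omega$. Let $W(c,Z)$ be the set of drifts $w$ for which $X$ has a collision-free trajectory whose bodies never contain a point of $Z+w(t)$ in their interior. This set is compact, being a projection of a compact set. It is unchanged when $c$ and $Z$ are translated together.

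Given finitely many pairs $(c_l,Z_l)$, translate them so that the sets $\Omega_l\cup Z_l$ lie in disjoint closed balls. Let $X,\Omega,Z$ be the unions. Then $Z$ misses $\widehat\Omega$, so Lemma 2 applies.

For the resulting packing, each $X_M$ is a system of the form in Definition 1. Soundness and Lemma 1 give a drift that lies in every $W(c_l,Z_l)$. By the finite intersection property, one drift $w$ belongs to all the sets $W(c,Z)$.

Fix this $w$ and a claim $c$. The sets of trajectories witnessing $w\in W(c,Z)$ are nonempty and compact, and they decrease as $Z$ grows. They therefore have a common element. Along it, the interiors of the bodies lie in $\widehat\Omega+w(t)$. Taking closures gives (1).

(ii) Let every group follow its trajectory, and let every parked agent follow $w$. The regions and the parked bodies are pairwise disjoint, and they remain so under a common translation. ∎

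### Proof of Corollary 1

Fix a unit vector $\nu$, an integer $j\ge0$ and $0<\varepsilon\le a$. Take $s=ja+\varepsilon$, $v(0)=s\nu$ and $r=\sigma+b(s)$. Every trajectory satisfies
$$\nu\cdot(p(t)-p(0))\ge b(s)-\varepsilon\qquad\text{for } t\in[j,j+1].$$
By (1), some trajectory satisfies $\nu\cdot(p(t)-p(0))\le b(s)+\nu\cdot w(t)$. Thus $\nu\cdot w(t)\ge-\varepsilon$ on $[j,j+1]$. Since $\varepsilon$, $\nu$ and $j$ are arbitrary, $w=0$. ∎

### Proof of Proposition 2

Fix a run and a unit vector $\nu$. Put $\mu(k)=\max_{j\le k}\nu\cdot p(j)$ and $s=\nu\cdot v(k)$. We show that, whenever $s>0$,
$$\nu\cdot p(k)+b(s)\le\mu(k)+\rho. \tag{6}$$

Both the run and its reflection give claims in the sound set $\mathcal A_k$. We obtain a drift $w$ and two trajectories $p^+,p^-$ starting from $(p(k),v(k))$ such that
$$\nu\cdot p^\pm(t)\le\mu(k)+\rho\pm\nu\cdot w(t). \tag{7}$$

In case (P), the region of the first claim, with its voids, lies in the half-space $\nu\cdot q\le\mu(k)+r$. Apply Proposition 1 to both claims and reflect the second trajectory back. This gives (7) with $\rho=r-\sigma$.

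In case (D), scale the packing of Lemma 3 by $\sigma$. Choose coordinates in which $\nu=(1,0)$ and one grid square is $[-\ell,\ell]^2$. Translate the run so that $\mu(k)=\ell-\rho$ and $p(0)$ lies on the first axis.

For large $\ell$, the positions up to time $k$ are at distance at least $\rho$ from all sides. The regions of the run and of its reflection are then disjoint, and they miss the communication sets of the parked discs. Soundness and Lemma 1 apply. Neither agent's centre can cross the drifting closed curve, so both stay in $[-\ell,\ell]^2+w(t)$. This gives (7).

At $t=\lceil s/a\rceil$, every trajectory from $(p(k),v(k))$ has advanced by at least $b(s)$ along $\nu$. Adding the two inequalities (7) at this time proves (6).

Let $V$ solve $b(V)=\rho$, so that $V\le\sqrt{2a\rho}$. If $s\le V$, then $\nu\cdot p(k+1)\le\mu(k)+V$. If $s>V$, then (6) and the monotonicity of $b(s)-s$ give
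$$\nu\cdot p(k+1)\le\mu(k)+\rho-(b(s)-s)\le\mu(k)+V.$$
Hence $\mu(k)\le\nu\cdot p(0)+kV$ for every $k$ and every $\nu$. ∎
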